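# Limits of accuracy in perturbed smooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a deterministic method can recover the minimizer of a linearly perturbed convex function from the Taylor expansion at the unperturbed minimizer and $N$ further derivative evaluations.

Suppose first that only the radial error of the quadratic expansion is controlled, with relative size $\omega\le 1/3$ in the Hessian metric, and that no modulus of strong convexity is given. In dimension at least three, the minimax relative error equals $(1+\omega)^{-1}\sqrt{2\omega/(1-\omega)}$ for every $N$.

Suppose instead that a bound on the third derivative limits the relative change of the Hessian to $s\le1/2$ on a ball containing the solution, and that each evaluation returns a value and one vector. In dimension at least $4N+3$, the minimax error relative to the radius is $q^{N+1}$ up to factors polynomial in $N$, where $q=\sqrt3\,s/(\sqrt{4-s^2}+2\sqrt{1-s^2})$. This is strictly faster than the rate given by the condition number. We also find the corresponding rates for expansions of every order and for the minimal value.

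*AMS 2010 Subject Classification:* Primary 90C31, 90C60. Secondary 41A17.

## 1 Introduction

Let a smooth, strongly convex function $f$ on a domain in $\mathbb R^p$ have minimizer $v^*$, with $f(v^*)=0$ and $F=\nabla^2f(v^*)$. Given a vector $A$, put
$$g(v)=f(v)+\langle v-v^*,A\rangle,\qquad v^\circ=\operatorname*{argmin}_v g(v).$$
Spokoiny (2025) expands $v^\circ-v^*$ around $-F^{-1}A$. Smoothness is measured by a metric tensor $D$ with $D^2\preceq\varkappa^2F$, and the perturbation by $b=\|DF^{-1}A\|$. His Theorem 3.3 (for $D^2=F$) and Theorem 3.5 give, respectively,
$$\|F^{1/2}(v^\circ-v^*+F^{-1}A)\|\le\frac{2\sqrt\omega}{1-\omega}\,b,\qquad \|D^{-1}F(v^\circ-v^*+F^{-1}A)\|\le\frac89\tau_3b^2. \tag{1.1}$$
Here $\omega$ bounds the relative error of the quadratic expansion at $v^*$, while $\tau_3$ bounds $\nabla^3f$ on a neighborhood. His Theorem 3.7 adds a skewness correction and leaves a remainder of order $(\tau_4+\varkappa^2\tau_3^2)b^3$.

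Scalar examples in that paper show that the third- and fourth-order constants are sharp for these particular corrections. We ask what *any* correction can achieve, even one allowed to evaluate $f$ at other points.

**Motivation 1: Smoothness at one point.** In statistics it is convenient to assume a Taylor expansion only at the true parameter. Convexity then converts an error in the values into its square root for the minimizer; see Hjort and Pollard (1993), and Bonnans and Shapiro (2000) for related stability bounds. The conditions of Spokoiny (2025) also control the radial derivative, which removes this loss in dimension one. So scalar examples cannot decide whether the square root in (1.1) is necessary.

**Motivation 2: Corrections of higher order.** The skewness correction uses one vector, $\nabla^3f(v^*)[F^{-1}A,F^{-1}A]$, and gains one order. In high dimension such vectors are much cheaper than full tensors. This raises the question of how much each further vector can gain.

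**Motivation 3: Reusing a Hessian.** The chord method and the lazy Newton methods of Doikov et al. (2023) combine one Hessian with many gradients. If the relative change of the Hessian is at most $s$, the chord method contracts by $s$ per step. The condition number $(1+s)/(1-s)$ suggests that the best possible factor is $s/(1+\sqrt{1-s^2})$. It turns out to be smaller.

Oracle lower bounds originate with Nemirovski and Yudin (1983); see also Nesterov (2018). Drori and Taylor (2022) give the exact complexity of locating the minimizer when only the condition number is restricted. For Lipschitz Hessians, Arjevani et al. (2019), Zhang et al. (2026), and Tupitsa (2026) treat full Hessians, lazy Hessians, and Hessian-vector products, respectively. Those bounds concern orders of complexity and do not identify the local linear rate studied here. Rubbens et al. (2025) obtain exact worst cases for univariate functions. The effects below have no univariate counterpart.

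**Contribution.** All lower bounds concern deterministic methods. First assume second-order smoothness at $v^*$ only, with $D^2=F$, $\omega\le1/3$, $p\ge3$, and no given modulus of strong convexity. For any fixed number of evaluations of all derivatives, the minimax error is exactly
$$\frac{b}{1+\omega}\sqrt{\frac{2\omega}{1-\omega}}\,.$$
A damped Newton correction attains it without any evaluation; see Theorem 3.1. Third- and fourth-order conditions at $v^*$ do not remove the square root; see Theorem 3.2.

Next let the Taylor polynomial of degree $k-1$ be known, and let $\nabla^kf$ be bounded on a ball of radius $r$ containing $v^\circ$. Under the smallness conditions of Section 4, and for $p\ge(k+1)N+3$, the minimax errors after $N$ vector evaluations are
$$r\,q_k(s)^{N+1}\ \text{ for the minimizer},\qquad \varkappa^{-2}r^2\,q_k(s)^{2N+1}\ \text{ for the value},$$
up to factors polynomial in $N$; see Theorems 4.2 and 4.3. Here $s=\varkappa^2\tau_kr^{k-2}/(k-2)!\le 1/2$ and
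$$q_3(s)=\frac{\sqrt3\,s}{\sqrt{4-s^2}+2\sqrt{1-s^2}},\qquad q_k(s)=\frac{\cot\frac{\pi}{2k}}{2(k-1)}\,s\,\{1+O(s)\}.$$
The gain over the condition number comes from the symmetry of $\nabla^kf$. Apart from two eigenvalues, the change of the Hessian cannot fill the whole interval $[-s,s]$.

**Organization of the paper.** The conditions and the oracles are defined in Section 2. Section 3 deals with smoothness at one point, and Section 4 with locally uniform smoothness. An auxiliary construction is given in the appendix.

## 2 Smoothness conditions and oracle calls

Throughout, $f$ is strongly convex and $C^3$ on an open convex set $\Upsilon$. The matrix $D$ is symmetric positive definite, $\mathcal U=\{u:\|Du\|\le r\}$, and $v^*+\mathcal U\subseteq\Upsilon$. Put
$$\delta_3(u)=f(v^*+u)-\tfrac12u^\top Fu,\qquad \delta_3'(u)=\langle\nabla f(v^*+u),u\rangle-u^\top Fu,$$
and $\delta_4(u)=\delta_3(u)-\frac16\nabla^3f(v^*)[u^3]$. Integration along a ray gives
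$$\delta_3(u)=\int_0^1\delta_3'(tu)\,\frac{dt}t. \tag{2.1}$$
The following conditions, required for all $u\in\mathcal U$, involve the expansion at $v^*$ only.

- $(\mathcal T_2)$: $|\delta_3'(u)|\le\omega\|Du\|^2$, and hence $|\delta_3(u)|\le\frac\omega2\|Du\|^2$.
- $(\mathcal T_3)$: $|\delta_3'(u)|\le\frac{\tau_3}2\|Du\|^3$, and hence $|\delta_3(u)|\le\frac{\tau_3}6\|Du\|^3$.
- $(\mathcal T_4)$: $|\delta_4(u)|\le\frac{\tau_4}{24}\|Du\|^4$.

The locally uniform condition of order $k\ge3$ is the following.

- $(\mathcal T_k^*)$: $f\in C^k$ and $|\nabla^kf(v^*+u)[z^k]|\le\tau_k\|Dz\|^k$ for all $u\in\mathcal U$, $z\in\mathbb R^p$.

Up to order four, these are the conditions of Spokoiny (2025); $(\mathcal T_2)$ is our name for the hypothesis of his Theorem 3.3.

For a symmetric $k$-tensor $G$, write $\|G\|=\sup_{\|z\|=1}|G[z^k]|$. The theorem of Banach (1938) states that
$$|G[z_1,\dots,z_k]|\le\|G\|\,\|z_1\|\cdots\|z_k\|. \tag{2.2}$$

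A *method* is deterministic. It knows $v^*,A,F,D$ and the constants in the assumptions. It makes at most $N$ adaptive calls and returns estimates $\hat v$ of $v^\circ$ and $\hat g$ of $g(v^\circ)$. All other computation is free. We use two kinds of calls.

- A *full call* at $v$ returns $f(v)$ and all derivatives of $f$ at $v$.
- A *directional call* specifies $v$, an order $1\le j\le k$, and vectors $z_1,\dots,z_{j-1}$. It returns $f(v)$ and the vector $\nabla^jf(v)[z_1,\dots,z_{j-1}]$.

A gradient, a Hessian-vector product, and the skewness vector each cost one directional call.

## 3 Lower bounds under smoothness at one point

In this section $D^2=F$, so that $b=\|F^{-1/2}A\|$, and we assume $b>0$. The proofs use an affine change of variables and the rescaling $u\mapsto b^{-2}f(bu)$ to arrange
$$v^*=0,\qquad F=D=I,\qquad A=-e,\qquad\|e\|=1.$$
We write $u=(x,y)$, where $x=\langle u,e\rangle$ and $y\in\mathbb R^{p-1}$.

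### 3.1 Second-order smoothness

Define
$$\varrho(\omega)=\frac1{1+\omega}\sqrt{\frac{2\omega}{1-\omega}}\,.$$

**Theorem 3.1.** *Let $D^2=F$ and $0<\omega\le1/3$.*

*(i) If $f$ satisfies $(\mathcal T_2)$ with $r\ge b/(1-\omega)$, then*
$$\Bigl\|F^{1/2}\Bigl(v^\circ-v^*+\frac{F^{-1}A}{1+\omega}\Bigr)\Bigr\|\le\varrho(\omega)\,b.$$

*(ii) Let $p\ge3$, $N\ge0$, and $0<\varrho'<\varrho(\omega)$. For every method with $N$ full calls there is a strongly convex $f\in C^\infty(\mathbb R^p)$, with the prescribed $v^*$ and $F$, which satisfies $(\mathcal T_2)$ with $r=\infty$ and for which*
$$\|F^{1/2}(\hat v-v^\circ)\|\ge\varrho'\,b.$$

*Proof.* (i) On the sphere $\|u\|=1/(1-\omega)$ we have $\langle\nabla g(u),u\rangle\ge(1-\omega)\|u\|^2-\|u\|=0$. So the minimizer $u^\circ=(x,y)$ lies in $\mathcal U$.

Put $x_0=1/(1+\omega)$. Applying $(\mathcal T_2)$ to $\nabla f(u^\circ)=e$ and to $g(u^\circ)\le g(x_0e)\le-x_0/2$ gives
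$$(1-\omega)\|u^\circ\|^2\le x,\qquad (1-\omega)\|u^\circ\|^2\le2x-x_0.$$
Average these inequalities with weights $1-\lambda$ and $\lambda=(1-3\omega)x_0\in[0,1]$. Since $1+\lambda=2(1-\omega)x_0$, we obtain
$$\|u^\circ-x_0e\|^2\le x_0^2-\frac{\lambda x_0}{1-\omega}=\varrho(\omega)^2.$$

(ii) We make $g$ almost flat on a disc orthogonal to $e$ and hide the minimizer in that disc. Choose $0<\omega_1<\omega$ and $\varrho_1$ with $\varrho'<\varrho_1<\varrho(\omega_1)$. Then $\varrho_1<1$. With $x_1=1/(1+\omega_1)$,
$$\mu:=\omega_1x_1^2-\tfrac12(1-\omega_1)\varrho_1^2>0.$$
Fix positive $\delta,\varepsilon,\eta$ such that
$$2\delta+\tfrac32\omega_1\varepsilon\le\mu,\qquad \eta\le\min\{\delta/2,\omega_1\},\qquad\eta\,(2+3\omega_1/\delta)\le\omega-\omega_1. \tag{3.1}$$
Let $\phi$ be any smooth, strongly convex function on $\mathbb R^{p-1}$ whose minimizer $y_\phi$ has norm less than $\varrho_1$ and for which
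$$0\le2\phi(y)\le1+\|y\|^2,\qquad|\langle\nabla\phi(y),y\rangle|\le1+\|y\|^2. \tag{3.2}$$
With the smooth maximum $M_\gamma$ of Appendix A, define $f=M_{\delta/4}(f_0,f_1)$, where
$$f_0(u)=\frac{1-\omega_1}2\|u\|^2+\omega_1\varepsilon\bigl(\sqrt{\varepsilon^2+\|u\|^2}-\varepsilon\bigr),\qquad f_1(u)=\frac{1+\omega_1}2x^2-\delta+\eta\phi(y).$$
This function is smooth and strongly convex. Outside the set $\mathcal O=\{f_1>f_0-\delta/4\}$, its value and gradient are those of $f_0$. On $\mathcal O$, (3.1) and (3.2) give
$$(1+\omega_1)x^2>(1-\omega_1-\eta)\|u\|^2+\delta,\qquad\text{hence}\qquad 3\omega_1\|u\|^2>\delta. \tag{3.3}$$
Thus $f=f_0$ near the origin, so $f(0)=0$, $\nabla f(0)=0$, and $\nabla^2f(0)=I$.

We check $(\mathcal T_2)$. For every $u$,
$$\bigl|\langle\nabla f_0(u),u\rangle-\|u\|^2\bigr|=\omega_1\|u\|^2\Bigl(1-\frac{\varepsilon}{\sqrt{\varepsilon^2+\|u\|^2}}\Bigr)\le\omega_1\|u\|^2\min\Bigl\{1,\frac{\|u\|^2}{2\varepsilon^2}\Bigr\}. \tag{3.4}$$
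For $u\in\mathcal O$, relations (3.1)–(3.3) yield
$$\bigl|\langle\nabla f_1(u),u\rangle-\|u\|^2\bigr|\le(\omega_1+\eta)\|u\|^2+\eta(1+\|u\|^2)\le\omega\|u\|^2.$$
Since $\nabla f$ is a convex combination of $\nabla f_0$ and $\nabla f_1$, condition $(\mathcal T_2)$ holds everywhere.

On the disc $\{x=x_1,\ \|y\|\le\varrho_1\}$ we have $\|u\|\le3/2$. Therefore
$$f_1-f_0\ge\mu-\delta-\tfrac32\omega_1\varepsilon\ge\delta$$
there, and $f=f_1$ near the disc. It follows that $\nabla f(x_1,y_\phi)=e$, that is, $u^\circ=(x_1,y_\phi)$.

A full call to $f$ at $(x,y)$ can be answered by one full call to $\phi$ at $y$. As $p-1\ge2$, Lemma A.1 provides two admissible functions $\phi$ with identical answers and with minimizers $2\varrho'$ apart. The error of the method is at least $\varrho'$ for one of them. ∎

**Remark 3.1 (Sharpness).** The order $\sqrt\omega$ in (1.1) cannot be improved, and the best leading constant is $\sqrt2$. For $p=1$, in contrast, $(\mathcal T_2)$ gives $|u^\circ-e|\le\omega|u^\circ|$. The modulus of strong convexity in our examples depends on the method. This is permitted, because the hypotheses behind the first bound in (1.1) do not quantify it.

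### 3.2 Third- and fourth-order smoothness

The same construction shows that $(\mathcal T_3)$ and $(\mathcal T_4)$ cannot replace their locally uniform versions in the expansions of the minimizer.

**Theorem 3.2.** *Let*

- *$D^2=F$, $p\ge3$, $N\ge 0$, and $0<\omega\le1/3$;*
- *$\tau_3=11\omega/b$ and $\tau_4=180\omega/b^2$.*

*Then for every method with $N$ full calls there is a strongly convex $f\in C^\infty(\mathbb R^p)$ with $\nabla^3f(v^*)=0$, satisfying $(\mathcal T_3)$ and $(\mathcal T_4)$ with $r=\infty$, for which*
$$\|F^{1/2}(\hat v-v^\circ)\|\ge\tfrac12\sqrt\omega\,b\ge\max\bigl\{\tfrac17\tau_3^{1/2}b^{3/2},\ \tfrac1{27}\tau_4^{1/2}b^2\bigr\}.$$

*Proof.* In the preceding proof take
$$\omega_1=\omega/2,\quad\varrho_1=x_1\sqrt{\omega_1},\quad\varrho'=\sqrt\omega/2,\quad\delta=\omega_1/10,\quad\varepsilon=1/10.$$
As $x_1\ge6/7$, we have $\varrho'<\varrho_1$ and $\mu\ge\omega_1x_1^2/2>0.35\,\omega_1$. So (3.1) holds for small $\eta$.

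By (3.3), $\|u\|^2>1/30$ on $\mathcal O$. Using $(\mathcal T_2)$ on $\mathcal O$ and (3.4) elsewhere, we find
$$|\delta_3'(u)|\le\omega\|u\|^2\min\{1,30\|u\|^2\}.$$
This is at most $\sqrt{30}\,\omega\|u\|^3$, which proves $(\mathcal T_3)$. The function $f_0$ is even, so $\nabla^3f(0)=0$, and (2.1) gives $|\delta_4(u)|\le\frac{30}4\omega\|u\|^4$. Undoing the scaling by $b$ completes the proof. ∎

## 4 The optimal rate under locally uniform smoothness

Fix $k\ge3$ and $D,\varkappa,r$. Methods now also know the Taylor polynomial $\bar f$ of $f$ at $v^*$ of degree $k-1$. For $0<s\le1/2$, let $\mathcal C_k(s)$ be the class of problems $(f,A)$ such that

- $(\mathcal T_k^*)$ holds with $\varkappa^2\tau_kr^{k-2}=(k-2)!\,s$;
- $(\mathcal T_3^*)$ holds with $\varkappa^2\tau_3r\le k$;
- $D^2\preceq\varkappa^2\nabla^2\bar f$ on $v^*+\mathcal U$;
- $v^\circ\in v^*+\mathcal U$.

For $k=3$ the second condition is redundant, and the third reads $D^2\preceq\varkappa^2F$. In the proofs we pass to $u\mapsto\varkappa^2r^{-2}f(v^*+rD^{-1}u)$. Then $v^*=0$, $D=I$, $\varkappa=r=1$, and $\mathcal U$ is the unit ball.

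For $\psi\in[0,\pi/k]$, put $\psi'=\pi/k-\psi$ and
$$S(\psi)=\frac{\sin((k-1)\psi)}{(k-1)\sin\psi},\qquad m_\psi=\frac{S(\psi)-S(\psi')}2,\qquad w_\psi=\frac{S(\psi)+S(\psi')}2.$$
Expressions at $\psi=0$ are understood as limits. The optimal rate will be
$$q=q_k(s)=\frac{\sigma}{1+\sqrt{1-\sigma^2}},\qquad \sigma=\max_{0\le\psi\le\pi/k}\frac{s\,w_\psi}{1+s\,m_\psi}. \tag{4.1}$$
We have $0\le S\le1$, with $S=1$ only at zero. Also $S(\frac\pi{2k})=\cot(\frac\pi{2k})/(k-1)\ge2/\pi$, because $\cot t\ge(1-2t/\pi)/t$ on $(0,\pi/2]$. Consequently
$$2s/\pi\le\sigma<s,\qquad s/\pi\le q<\frac{s}{1+\sqrt{1-s^2}}. \tag{4.2}$$

### 4.1 The Hessian of a bounded form

If $\|G\|\le1$ and $\|e\|=1$, then (2.2) places the spectrum of the matrix $G[e^{k-2}]$ in $[-1,1]$. The next lemma gives the exact range on $e^\perp$. Part (i) uses the classical comparison with the Chebyshev polynomial $T_k$. The case $G[e^k]=0$ reduces to the inequality of Schur (1919) for polynomials vanishing at $\pm1$.

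**Lemma 4.1.** *Let $\psi\in[0,\pi/k]$ and $\alpha=-\cos k\psi$.*

*(i) If $\|G\|\le1$, $\|e\|=1$, and $G[e^k]=\alpha$, then every unit vector $y\perp e$ satisfies*
$$-S(\psi')\le G[e^{k-2},y,y]\le S(\psi).$$

*(ii) There are polynomials $V,W$ in two variables, with coefficients bounded in terms of $k$, such that*
$$V(x,0)=\alpha x^k,\qquad\partial_2V(x,0)=\tbinom k2m_\psi x^{k-2},\qquad W(x,0)=\tbinom k2w_\psi x^{k-2},$$
*and the following holds. For every symmetric matrix $J$ with $\|J\|\le1$,*
$$Q_J(u)=V(x,\|y\|^2)+W(x,\|y\|^2)\,y^\top Jy,\qquad u=(x,y)\in\mathbb R\times\mathbb R^{p-1},$$
*is a homogeneous polynomial of degree $k$ with $|Q_J(u)|\le\|u\|^k$.*

*Proof.* (i) Let $\beta=G[e^{k-2},y,y]$. Take the part of $G[(xe+ty)^k]$ that is even in $t$, and substitute $t^2=1-x^2$. This yields a polynomial $P(x)$ of degree at most $k$, with the parity of $k$, such that
$$|P|\le1\text{ on }[-1,1],\qquad P(1)=\alpha,\qquad P'(1)=k\alpha-k(k-1)\beta. \tag{4.3}$$
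Put $P_*(x)=-T_k(x\cos\psi)$. We claim that $P'(1)\ge P_*'(1)$. If $\psi=\pi/k$, then $P(1)=1$ and $P'(1)\ge0=P_*'(1)$.

Let $\psi<\pi/k$. The polynomials $P$ and $P_*$ agree at $\pm1$, so $P-P_*=(1-x^2)R$ with $\deg R\le k-2$. The points
$$x_j=\cos(j\pi/k)/\cos\psi,\qquad1\le j\le k-1,$$
decrease in $(-1,1)$ and satisfy $P_*(x_j)=(-1)^{j-1}$. Hence $(-1)^{j-1}R(x_j)\le0$. The $j$th Lagrange basis polynomial for these nodes has sign $(-1)^{j-1}$ at $1$. Thus $R(1)\le0$, and $(P-P_*)'(1)=-2R(1)\ge0$.

Since $P_*'(1)=-k\cot\psi\sin k\psi$, the claim and (4.3) give
$$(k-1)\beta\le\cot\psi\sin k\psi-\cos k\psi=(k-1)S(\psi).$$
Replacing $G$ by $-G$ replaces $\psi$ by $\psi'$ and proves the other inequality.

(ii) The function
$$P_\psi(x,t)=-(x^2+t^2)^{k/2}\,T_k\Bigl(\frac{x\cos\psi}{\sqrt{x^2+t^2}}\Bigr)$$
is a homogeneous polynomial of degree $k$, even in $t$. On the unit circle it equals $P_*(x)$, so it is bounded by one and attains equality in the computation above:
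$$P_\psi(x,t)=\alpha x^k+\tbinom k2S(\psi)x^{k-2}t^2+O(t^4).$$
As $\cos k\psi'=\alpha$, the forms $P_\psi$ and $-P_{\psi'}$ agree at $t=0$. We can therefore define polynomials by
$$2V(x,t^2)=P_\psi-P_{\psi'},\qquad 2t^2W(x,t^2)=P_\psi+P_{\psi'}.$$
They have the stated expansions. Because $|y^\top Jy|\le\|y\|^2$, the number $Q_J(u)$ is a convex combination of $P_\psi(x,\|y\|)$ and $-P_{\psi'}(x,\|y\|)$. ∎

### 4.2 A lower bound

We place the classical tridiagonal example (Nemirovski and Yudin, 1983; Nesterov, 2018) inside the extremal form $Q_J$. There it is invisible to the Taylor polynomial.

**Theorem 4.2.** *Let*

- *$k\ge3$, $0<s\le1/2$, and $q=q_k(s)$;*
- *$N\ge0$ and $p\ge(k+1)N+3$.*

*Then for every method with $N$ directional calls there are problems in $\mathcal C_k(s)$ on which, respectively,*
$$\|D(\hat v-v^\circ)\|\ge\frac{c_k}{N+1}\,r\,q^{N+1},\qquad|\hat g-g(v^\circ)|\ge\frac{c_k}{(N+1)^2}\,\frac{r^2}{\varkappa^2}\,q^{2N+1}.$$
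*Here $c_k>0$ depends only on $k$. In these problems $\bar f$ is quadratic, $D^2=\varkappa^2F$, and $f$ is a polynomial of degree $k$.*

*Proof.* Fix a maximizer $\psi$ in (4.1), and write $m,w$ for $m_\psi,w_\psi$. Then $3/4\le1+sm\le5/4$, and $w\ge3/(2\pi)$ by (4.2). Constants in $O(\cdot)$ depend only on $k$.

*The family.* For $\|J\|\le1$ define
$$f_J(u)=\frac12\|u\|^2+\frac s{k(k-1)}Q_J(u).$$
Lemma 4.1 and (2.2) give
$$\|\nabla^kf_J\|\le(k-2)!\,s,\quad \|\nabla^3f_J(u)\|\le(k-2)s\|u\|^{k-3},\quad\nabla^2f_J(u)\succeq(1-s\|u\|^{k-2})I.$$
Take for $\Upsilon$ an open ball about zero of any radius $R>1$ with $sR^{k-2}<1$. Then $f_J$ is strongly convex on $\Upsilon$ and meets the first three conditions of the class.

For orthonormal $e_1,\dots,e_{N+2}\in\mathbb R^{p-1}$ and $|\theta|+|\zeta|\le1$, let
$$2J=\sum_{l=1}^N(e_le_{l+1}^\top+e_{l+1}e_l^\top)+\theta\,e_{N+1}e_{N+1}^\top+\zeta\,(e_{N+1}e_{N+2}^\top+e_{N+2}e_{N+1}^\top).$$
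Row sums show that $\|J\|\le1$. Fix $e_1$ and put
$$\eta=\frac{\eta_k}{N+1},\qquad u_0=(1-3\eta,0),\qquad A=-\nabla f_J(u_0)-(0,\eta e_1),$$
where $\eta_k\le1/6$ is a small constant chosen below. The vector $A$ does not depend on $J$. The function $g$ is $\frac12$-strongly convex on $\mathcal U$, and $\|\nabla g(u_0)\|=\eta$. So its minimizer satisfies
$$\|u^\circ-u_0\|\le2\eta. \tag{4.4}$$
In particular, every such problem belongs to $\mathcal C_k(s)$.

*The answers.* The value and gradient of $f_J$ at $(x,y)$ involve $J$ only through $Jy$. Hence a directional call involves $J$ only through its action on at most $k$ vectors: the $y$-parts of the point and of the directions.

At call $i$, choose a unit vector $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and to all such vectors submitted so far. After the last call, choose $e_{N+2}$ in the same way. The assumption on $p$ makes this possible. Any $y$ submitted in call $i$ is then orthogonal to $e_{i+1},\dots,e_{N+2}$, so
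$$2Jy=\sum_{l\le i}\bigl(e_l\langle e_{l+1},y\rangle+e_{l+1}\langle e_l,y\rangle\bigr).$$
This is determined at the time of the call and does not involve $(\theta,\zeta)$. The method therefore returns the same output for all $(\theta,\zeta)$.

*The solution.* We have $\nabla_yf_J=(aI+cJ)y$, where
$$a=1+s\tbinom k2^{-1}\bigl(\partial_2V+\partial_2W\,y^\top Jy\bigr),\qquad c=s\tbinom k2^{-1}W.$$
Evaluate $a$ and $c$ at $u^\circ=(x^\circ,y^\circ)$. By (4.4), $a=1+sm+O(s\eta)$ and $c=sw+O(s\eta)$. Put
$$\gamma=\frac c{2a},\qquad\tilde q=\frac{2\gamma}{1+\sqrt{1-4\gamma^2}}.$$
Then $2\gamma=\sigma\{1+O(\eta)\}$ and $\tilde q=q\{1+O(\eta)\}$. For $\eta_k$ small enough, uniformly in $s,N,\theta,\zeta$,
$$\tfrac12\le a\le2,\qquad\tilde q\le\tfrac12,\qquad\tilde q^N\ge\tfrac12q^N,\qquad c\ge\gamma\ge q/4.$$

Stationarity reads $(I+2\gamma J)y^\circ=(\eta/a)e_1$. With $y_l=\langle y^\circ,e_l\rangle$, its component along $e_{N+2}$ gives
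$$y_{N+2}=-\gamma\zeta\,y_{N+1}.$$
Eliminating $y_{N+2}$ leaves a positive definite tridiagonal system of size $N+1$. Its off-diagonal entries equal $\gamma$, and its diagonal is $(1,\dots,1,d)$ with $d=1+\gamma\theta-\gamma^2\zeta^2\le2$.

The leading minors of order $n\le N$ obey $\Delta_n=\Delta_{n-1}-\gamma^2\Delta_{n-2}$, starting from $\Delta_{-1}=0$ and $\Delta_0=1$. Since $\gamma=\tilde q/(1+\tilde q^2)$,
$$\Delta_N=(\gamma/\tilde q)^N(1+\tilde q^2+\dots+\tilde q^{2N})\le2(\gamma/\tilde q)^N.$$
The determinant of the system is at most $d\Delta_N$. By Cramer's rule,
$$|y_{N+1}|\ge\frac{\eta\,\gamma^N}{a\,d\,\Delta_N}\ge\frac{\eta\,q^N}{16}. \tag{4.5}$$

*The two bounds.* The problems with $(\theta,\zeta)=(0,\pm1)$ are mirror images under $e_{N+2}\mapsto-e_{N+2}$. Their minimizers are $2\gamma|y_{N+1}|$ apart. By (4.5), the location error is at least $\eta q^{N+1}/64$ on one of them.

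Let $g_\pm$ correspond to $(\theta,\zeta)=(\pm1,0)$, and evaluate $c$ and $y_{N+1}$ at the minimizer $u^\circ$ of $g_+$. Then
$$\min g_+-\min g_-\ge g_+(u^\circ)-g_-(u^\circ)=\frac c2\,y_{N+1}^2\ge2^{-11}\eta^2q^{2N+1}.$$
The value error is at least half of this on one of the two problems. ∎

**Remark 4.1.** The proof applies unchanged to $N$ rounds of $M$ simultaneous calls when $p\ge(kM+1)N+3$. Parallel evaluation therefore does not improve the rate in high dimension.

### 4.3 A matching upper bound

The method is an inexact Newton iteration (Dembo et al., 1982). Two outlying eigenvalues are removed by linear factors, as in Axelsson and Lindskog (1986), and Lemma 4.1 controls all the others.

**Theorem 4.3.** *Let $k\ge3$, $0<s\le1/2$, $q=q_k(s)$, and $N\ge0$. In every dimension there is a method with $N$ directional calls, all of order one or two, such that on $\mathcal C_k(s)$*
$$\|D(\hat v-v^\circ)\|\le(N+2)^{C_k}\,r\,q^{N+1},\qquad|\hat g-g(v^\circ)|\le(N+2)^{C_k}\,\frac{r^2}{\varkappa^2}\,q^{2N+1}.$$
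*Here $C_k$ depends only on $k$.*

*Proof.* Put $h=f-\bar f$. The function $\bar g=g-h$ is known, and $\nabla^2\bar g\succeq I$ on $\mathcal U$. By Taylor's formula, for $u\in\mathcal U$,
$$\nabla^2h(u)=s\,G_u[u^{k-2}],\qquad G_u=\frac1{s\,(k-3)!}\int_0^1(1-t)^{k-3}\nabla^kf(tu)\,dt,\qquad\|G_u\|\le1. \tag{4.6}$$
In particular, $\|\nabla^2h\|\le s$ on $\mathcal U$. We describe two steps from a point $u\in\mathcal U$ with $\|u-u^\circ\|\le\epsilon\le1$.

*A chord step.* One call determines the model
$$g_u(z)=\bar g(z)+h(u)+\langle\nabla h(u),z-u\rangle.$$
For $u=0$ no call is needed. Let $u^+$ minimize $g_u$ over $\mathcal U$. As $u^\circ$ minimizes $g_{u^\circ}$ there, strong convexity gives
$$\|u^+-u^\circ\|\le\|\nabla h(u)-\nabla h(u^\circ)\|\le s\epsilon. \tag{4.7}$$
Apply $|g_u(z)-g(z)|\le s\|z-u\|^2/2$ at $z=u^\circ$ and at $z=u^+$. This yields
$$|g_u(u^+)-g(u^\circ)|\le2s\epsilon^2. \tag{4.8}$$

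*A Newton step with $l\ge1$ calls.* Write $B=\nabla^2\bar g(u)$, $E=\nabla^2h(u)$, and $Z=B^{-1}E$. The operator $Z$ is self-adjoint for the inner product with norm $\|z\|_B=\|B^{1/2}z\|\ge\|z\|$. Its spectrum lies in $[-s,s]$.

By (4.6), Lemma 4.1(i), and $B\succeq I$, there is $\psi$ such that
$$\frac{z^\top Ez}{z^\top Bz}\in\mathcal I=[-sS(\psi'),\,sS(\psi)]\qquad\text{for all nonzero }z\perp u.$$
By the min-max principle, all eigenvalues of $Z$ lie in $\mathcal I$, except possibly the smallest, $\lambda_-$, and the largest, $\lambda_+$. For $j\ge2$ consider
$$\varphi_j(\lambda)=\frac{(\lambda_--\lambda)(\lambda_+-\lambda)}{(\lambda_-+1)(\lambda_++1)}\cdot\frac{T_{j-2}\bigl((sm_\psi-\lambda)/(sw_\psi)\bigr)}{T_{j-2}\bigl((sm_\psi+1)/(sw_\psi)\bigr)},$$
and for $j=0,1$ let $\varphi_j(\lambda)=(-\lambda)^j$. The first fraction is at most $16s^2$ in absolute value on $[-s,s]$. The last denominator is at least $T_{j-2}(1/\sigma)\ge q^{2-j}/2$. Using $s\le\pi q$, we get
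$$\deg\varphi_j\le j,\qquad\varphi_j(-1)=1,\qquad\|\varphi_j(Z)\|_B\le32\pi^2q^j. \tag{4.9}$$

One call gives $d_0=-B^{-1}\nabla g(u)$. The exact Newton direction $d_*$ solves $(I+Z)d_*=d_0$. Since $\|\nabla^3f\|\le k$ and $B+E\succeq I/2$,
$$\|u+d_*-u^\circ\|\le k\epsilon^2,\qquad\|d_*\|\le(k+1)\epsilon.$$
Moreover, $\|d_0-d_*\|_B=\|B^{-1/2}Ed_*\|\le s\|d_*\|$. If $l=1$, take $d=d_0$.

If $l=j+2\ge2$, compute $Zd_0,\dots,Z^{j+1}d_0$ with $j+1$ Hessian-vector products. Choose
$$d_1\in d_0+\operatorname{span}\{Zd_0,\dots,Z^jd_0\}$$
to minimize $\|(I+Z)d_1-d_0\|_B$, and put $d=d_0-Zd_1$. This needs no further call and no knowledge of $\psi$ or $\lambda_\pm$.

The available residuals are the vectors $\varphi(Z)Zd_0$ with $\deg\varphi\le j$ and $\varphi(-1)=1$. Also,
$$\|Zd_0\|_B=\|(I+Z)Zd_*\|_B\le(1+s)s\|d_*\|,\qquad d-d_*=-Z(d_1-d_*).$$
Together with (4.9), this gives
$$\|d-d_*\|\le\frac{s^2(1+s)}{1-s}\,32\pi^2q^j\|d_*\|\le96\pi^4q^l\|d_*\|.$$
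The final bound also holds for $l=1$. Project $u+d$ onto $\mathcal U$. The resulting point has error at most
$$K(q^l+\epsilon)\,\epsilon,\qquad K=96\pi^4(k+1). \tag{4.10}$$

*Combining the steps.* Set $\epsilon_n=s^n$ for $0\le n\le3$, and
$$\epsilon_n=\min\{s^n,\ 2Kq^l\epsilon_{n-l}\},\qquad l=\lfloor n/4\rfloor,\quad n\ge4.$$
We claim that, for $n\ge1$, error $\epsilon_n$ is attainable with $n-1$ calls. Chord steps from zero attain $s^n$, by (4.7). The second entry of the minimum is attained by induction and (4.10), because $\epsilon_{n-l}\le s^{3l}\le q^l$. Here we used $s^3\le s/4\le q$.

Since $n-l\le6n/7$, the recursion has depth $O(\log n)$. Hence $\epsilon_n\le\pi^3n^Cq^n$, with $C$ depending only on $k$. The choice $n=N+1$ proves the location bound.

For the value, use (4.8) at a point with error $\epsilon_N$, taking $u=0$ if $N=0$. This costs $N$ calls in total, and the error is at most $2\pi q\,\epsilon_N^2$. ∎

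### 4.4 Third- and fourth-order expansions

It remains to evaluate (4.1) and to compare the result with the known expansions.

**Lemma 4.4.** *For $0<s\le1/2$,*
$$q_3(s)=\frac{\sqrt3\,s}{\sqrt{4-s^2}+2\sqrt{1-s^2}},\qquad q_k(s)=\frac{\cot\frac\pi{2k}}{2(k-1)}\,s\,\{1+O(s)\}.$$

*Proof.* For $k=3$ we have $S(\psi)=\cos\psi$. With $\psi=\pi/6+t$ and $|t|\le\pi/6$, the ratio in (4.1) equals $\sqrt3\,s\cos t/(2-s\sin t)$. It is maximal at $\sin t=s/2$, which gives $\sigma=\sqrt3\,s/\sqrt{4-s^2}$.

For general $k$, the binary form $(P_\psi+P_{\psi'})/2$ has norm at most one and vanishes at $(1,0)$. Lemma 4.1(i) applied to it gives $w_\psi\le S(\frac\pi{2k})$. Therefore
$$s\,S(\tfrac\pi{2k})\le\sigma\le\frac{s\,S(\frac\pi{2k})}{1-s/2},$$
and the second formula follows. ∎

**Remark 4.2 (Third order).** Theorem 3.5 of Spokoiny (2025) assumes $D^2\preceq\varkappa^2F$, condition $(\mathcal T_3^*)$ on radius $4b/3$, and $\rho=\varkappa^2\tau_3b\le3/8$. It shows that
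$$\|D(v^\circ-v^*)\|\le\frac{2b}{1+\sqrt{1-2\rho}}.$$
So Theorem 4.3 applies with $s=1-\sqrt{1-2\rho}$.

Conversely, take the examples of Theorem 4.2 with $k=3$, $s=\sqrt{1+2\rho}-1$, and $2<R<1/s$. They have $b\le(1+s/2)r$, hence $\varkappa^2\tau_3b\le\rho$, and they satisfy $(\mathcal T_3^*)$ on radius $2r\ge4b/3$. Under the hypotheses of that theorem with $\varkappa^2\tau_3b\le\rho$, the best dimension-free factor per call thus lies between
$$q_3\bigl(\sqrt{1+2\rho}-1\bigr)\quad\text{and}\quad q_3\bigl(1-\sqrt{1-2\rho}\bigr).$$
Both equal $\frac{\sqrt3}4\rho\,\{1+O(\rho)\}$.

**Remark 4.3 (Fourth order).** The skewness correction is a method with $k=3$ and $N=1$. Our examples for $k=3$ are cubic, so they have $\tau_4=0$. For $p\ge7$, no method using $F$ and one directional call can therefore remove the location remainder of order $\varkappa^2\tau_3^2b^3$ in the norm $\|D^{-1}F\cdot\|$.

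For the value, the best order with one call is $\varkappa^4\tau_3^3b^5$. This is one order beyond the fourth-order expansion, and it needs only $(\mathcal T_3^*)$.

If the whole tensor $\nabla^3f(v^*)$ is known, the relevant class is $\mathcal C_4(s)$. The optimal factor per call is then $\frac{1+\sqrt2}{12}\varkappa^2\tau_4r^2\{1+O(s)\}$.

## A Technical assertions

For $\gamma>0$, let $\chi_\gamma$ be a convex $C^\infty$ function with $\chi_\gamma(t)=|t|$ for $|t|\ge\gamma$. Define
$$M_\gamma(f_0,f_1)=\tfrac12\{f_0+f_1+\chi_\gamma(f_0-f_1)\}.$$
Then $M_\gamma\ge\max\{f_0,f_1\}$, with equality where $|f_0-f_1|\ge\gamma$. Its gradient is a convex combination of the two gradients. Its Hessian dominates the same combination of the two Hessians. So $M_\gamma$ preserves smoothness and strong convexity.

That finitely many calls cannot locate a convex minimizer in the plane is a folklore consequence of the resisting-oracle argument of Nemirovski and Yudin (1983). We prove the smooth version needed in Section 3.

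**Lemma A.1.** *Let $n\ge2$ and $0<\varrho'<\varrho_1\le1$. For every method with $N$ full calls there are two strongly convex functions $\phi_\pm\in C^\infty(\mathbb R^n)$ which satisfy (3.2) and produce identical answers. Their minimizers have norm less than $\varrho_1$ and are $2\varrho'$ apart.*

*Proof.* We first describe a refinement step. Suppose that $\phi$ is smooth and strongly convex, and that $\mathcal E=\{\phi<t\}$ is an ellipsoid. Let $\mathcal E'=\{H<1\}$ be an ellipsoid whose closure lies in $\mathcal E$. Here $H$ is a positive definite quadratic function vanishing at the center of $\mathcal E'$.

Choose $t'$ with $\sup_{\mathcal E'}\phi<t'<t$, and put $L=t'+\varepsilon(H-1)$. Since $\phi$ grows at least quadratically, for small $\varepsilon,\gamma>0$ we have
$$L>\phi+\gamma\ \text{ on }\overline{\mathcal E'},\qquad L<\phi-\gamma\ \text{ outside }\mathcal E.$$
The function $\tilde\phi=M_\gamma(\phi,L)\ge\phi$ agrees with $\phi$ near every point outside $\mathcal E$. It equals $L$ on $\mathcal E'$ and dominates $L$ everywhere. Thus $\{\tilde\phi<t'\}=\mathcal E'$, and the minimizer of $\tilde\phi$ is the center of $\mathcal E'$.

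Start with $\phi(y)=\|y\|^2/2$ and the open ball of radius $\varrho_1$. We maintain the property that the current ellipsoid contains a closed segment of length $2\varrho'$.

When a call arrives, shift the segment slightly so that it stays in the ellipsoid and misses the query point. This is possible because $n\ge2$. Enclose the segment in a thin ellipsoid that also misses the query point and whose closure lies in the current one. Refine, and answer with the refined function. Later refinements do not change this answer.

After the last call, refine once more with a small ball centered at one or the other endpoint of the segment. This gives $\phi_+$ and $\phi_-$.

Both functions are nonnegative and equal $\|y\|^2/2$ for $\|y\|\ge\varrho_1$. Inside that ball, convexity gives $\phi_\pm\le\varrho_1^2/2$, and monotonicity of directional derivatives gives $\|\nabla\phi_\pm\|\le\varrho_1$. This proves (3.2). ∎

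## Conclusion

The two kinds of smoothness lead to different limits for deterministic methods. Under $(\mathcal T_2)$ alone, with $D^2=F$, $\omega\le1/3$, and $p\ge3$, a damped Newton correction is minimax, and further evaluations do not help. On the classes $\mathcal C_k(s)$ in high dimension, each directional call gains asymptotically the factor $q_k(s)$ and no more. We have not determined the polynomial prefactors in Theorems 4.2 and 4.3, and the lower bounds do not cover randomized methods.
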